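\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}

\newcommand{\E}{{\rm E}}
\newcommand{\lv}{{\bf 1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{DEFINITION}
\newtheorem{prop}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\newtheorem{algorithm}{ALGORITHM}

\begin{document}
\title{\large\bf Concordant Rejection Paths and Verifiable Bayesian False Discovery Rates: Arbitrary Priors with Independent Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes when Bayesian and frequentist false discovery rate (FDR) calculations agree, and when a Bayesian FDR can be confirmed without trusting the prior. The null statistics are independent with known distributions. The prior places at most $k$ signals among $m$ tests with arbitrary dependence, and error counts are compared up to $o(k)$. We prove that if the Bayesian and frequentist rejection paths agree under the Bayesian model, then the model is {\em verifiable}. That is, an explicit diagnosis passes with probability tending to one when the model is right and, uniformly over all signal configurations, rarely passes when the Bayesian path understates the false discoveries. Under a zero assumption the converse holds, and both properties are equivalent to the vanishing of posterior covariances on average. Under a stronger zero assumption for the usual $q$-value path, every prior has these properties once $k\gg\sqrt m$. This order is sharp: for $k=O(\sqrt m)$, a correct model can report its false discoveries almost exactly and still admit no verification.
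\end{abstract}

\section{Introduction}

False discovery rate (FDR) control is practiced in two forms. Frequentist procedures \citep{BH1995,Storey2002} use the null distribution to estimate how many null tests cross a threshold. Bayesian procedures \citep{Newton2004,Sun2007,Efron2008} add up the posterior null probabilities, or local fdr's, of the rejected tests. The Bayesian form easily accommodates structure among the signals, such as a Markov chain or a random field \citep{Sun2009,Shu2015}. Its guarantee, however, depends on a prior that is hard to check, since the true signals are never revealed.

\citet{Wen2018} proposed comparing the two forms through their {\em rejection paths}, the estimated FDRs at all thresholds. He showed that the paths agree asymptotically in correctly specified two-groups models and their grouped versions. His paper asks for necessary and sufficient conditions for such concordance. It also argues that model diagnosis can make Bayesian FDR control verifiable by frequentist means. Both issues are hardest under dependent priors. There, each local fdr is a function of the whole data set, and no law of large numbers is available in advance.

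Several lines of work come close. \citet{Lei2018} and \citet{Zhao2023} obtain finite-sample FDR control from a working model by applying it to masked or altered data. \citet{Ahn2022} construct valid procedures whose Bayes optimality in linear models is conjectural. \citet{Lin2026} optimize power under joint frequentist and posterior constraints for exchangeable priors, and \citet{Wadekar2026} assess calibration without labels in the two-groups model. \citet{Luo2024} give a conservative FDR estimator for any selection rule, and bound its variance for the lasso under block orthogonality. Simultaneous bounds on false discoveries are available from $p$-values \citep{Genovese2004,Goeman2011,Katsevich2020} and from a hidden Markov model that is assumed correct \citep{Perrot2023}. To our knowledge, no earlier result identifies which Bayesian models can have their own FDR claims confirmed.

We answer this question for arbitrary priors with at most $k$ signals, when the null statistics are independent with known distributions and errors of size $o(k)$ are ignored. Concordance of the two paths under the model implies that the Bayesian FDR can be verified. Under a zero assumption it is also necessary: if the paths are discordant, then no diagnosis of any kind can verify the model. Under a stronger zero assumption, we find the sharp order of $k$ above which all priors are concordant.

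Section 2 gives the definitions, Section 3 the main results, and Section 4 two illustrations with normal means. We close with a discussion. All proofs are in the appendices.

\section{Background}

\subsection{Model and notation}

Test $i\in\{1,\dots,m\}$ has data $z_i$ in a standard Borel space, a known null distribution $\nu_i$, and an indicator $\gamma_i$ that equals 1 for a signal and 0 for a null. Write $\nu=\bigotimes_i\nu_i$. Let $\cP$ be the class of all laws of $(\gamma,z)$ such that, given $\gamma$ and the signal data, the null $z_i$'s are independent with laws $\nu_i$. This is our frequentist model. It contains every fixed configuration $\gamma$, with any distribution of the signal data.

A {\em working model} is a member $\Pi$ of $\cP$ of the form
\[
 \Pi(\gamma,dz)=L_\gamma(z)\,\nu(dz),
\]
where $L_\gamma$ is finite, depends only on the $z_i$ with $\gamma_i=1$, and vanishes if $\sum_i\gamma_i>k$. The bound $k\le m$ is no restriction when $k=m$. Covariates, hyper-priors and any dependence among the signals can be built into $\Pi$. The marginal likelihood ratio, the inclusion probabilities and the local fdr's are
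\[
 L=\sum_\gamma L_\gamma,\qquad w_i=\frac1L\sum_\gamma\gamma_iL_\gamma,\qquad u_i=1-w_i,
\]
with $w_i=0$ where $L=0$. We write $c_{ij}={\rm Cov}_\Pi(\gamma_i,\gamma_j\mid z)$. Expectations without a subscript are under $\Pi$. Limits are taken along an arbitrary sequence of working models with $k\to\infty$.

\subsection{Bayesian and frequentist rejection paths}

Consider rejecting the $R(t)$ tests with $u_i\le t$. The number of false discoveries and its Bayesian estimate are
\[
 V(t)=\sum_i(1-\gamma_i)\lv\{u_i\le t\},\qquad B(t)=\sum_iu_i\lv\{u_i\le t\}.
\]
For the frequentist estimate, choose weights $s_i=s_i(z_i)\ge0$ with $\int s_i\,d\nu_i=1$, and put
\begin{equation}\label{F}
 F(t)=\sum_is_i\,b_i(t),\qquad b_i(t)=\nu_i\{y:u_i(y,z_{-i})\le t\}.
\end{equation}
This is the per-family error estimator of \citet{Luo2024} applied to the Bayesian rule. It satisfies $\E_PF(t)\ge \E_PV(t)$ for every $P\in\cP$. Dividing $B$ and $F$ by $R\vee1$ gives the Bayesian and the frequentist rejection paths.

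In a two-groups model whose local fdr increases with the $p$-value, $b_i(t)$ is the $p$-value threshold corresponding to $t$. The choice $s_i=1$ then gives the Benjamini--Hochberg (B-H) path, and $s_i=\lv\{p_i>\lambda\}/(1-\lambda)$ gives the $q$-value path. For grouped tests, (\ref{F}) is the numerator in Algorithm 1 of \citet{Wen2018}, with estimated null proportions.

Let $\bar s=\max_i\sup s_i$. We call the weights {\em regular} if, for some constant $M$,
\begin{equation}\label{reg}
 \bar s=o(k)\qquad\mbox{and}\qquad\sum_i\E[\gamma_is_i\lv\{s_i>M\}]=o(k).
\end{equation}
The B-H weights, and the $q$-value weights with fixed $\lambda$, are regular for every working model.

\subsection{Concordance and verifiability}

\begin{definition}
The working model is {\em concordant} if $\E\int_0^\tau|B(t)-F(t)|\,dt=o(k)$ for every $\tau<1$.
\end{definition}

\begin{definition}
The working model is {\em verifiable} if there are sets $A$ of data such that $\Pi(z\in A)\to1$ and, for every $\epsilon\in(0,1/2)$,
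\[
 \sup_{P\in\cP}P\big(z\in A,\ V(t)>B(t+\epsilon)+\epsilon k\mbox{ for some }t\le1-2\epsilon\big)\to0.
\]
\end{definition}

The set $A$ consists of the data that pass a model diagnosis. Suppose the data pass. Then, outside an event of vanishing probability, the false discovery proportion exceeds the Bayesian FDR by at most $[B(t+\epsilon)-B(t)+\epsilon k]/R(t)$, however wrong the prior is. This margin is observable. It is small unless local fdr's pile up just above $t$, or the number of discoveries is small compared with $k$.

The mean difference between the two estimates is
\[
 \zeta(t)=\E[F(t)-B(t)]=\sum_i\E[\gamma_is_ib_i(t)].
\]
We say that the {\em zero assumption} (ZA) holds if $\zeta(t)=o(k)$ for each $t<1$. The {\em strong} ZA is $\zeta(1)=\sum_i\E[\gamma_is_i]=o(k)$. For the $q$-value weights, the strong ZA says that few signals have large $p$-values, as in \citet{Efron2008}. For the B-H weights, the ZA holds whenever $\Pi(\gamma_i=1\mid z_{-i})\le\pi_1\to0$ for all $i$, because then $\zeta(t)\le\pi_1\E V(t)/(1-\pi_1)$.

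\section{Results}

\subsection{Necessary and sufficient conditions for concordance}

Concordance compares two observable curves under one distribution. Verifiability concerns an unobservable curve under all distributions in $\cP$. Our main result connects them.

\begin{theorem}\label{main}
For any sequence of working models with regular weights, the following are equivalent:
\begin{enumerate}
 \item[(a)] the model is concordant;
 \item[(b)] the ZA holds and the model is verifiable;
 \item[(c)] the ZA holds and $\E\sum_{i,j}c_{ij}^2=o(k^2)$.
\end{enumerate}
In that case, $\E\int_0^\tau|V(t)-B(t)|\,dt=o(k)$ for every $\tau<1$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\noindent{\bf Remark 1.} In the oracle models of \citet{Wen2018}, $c_{ij}=0$ for $i\ne j$, so (c) reduces to the ZA. For dependent priors, (c) is the exact replacement for independence. The ZA appears in (b) and (c) because verifiability and the covariances do not involve the weights, and poorly chosen weights make $F$ conservative.

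\medskip
\noindent{\bf Remark 2.} Suppose that the model is concordant and that the true law belongs to $\cP$, with a data distribution contiguous to that of $\Pi$. Then the diagnosis passes with probability tending to one, and the bound in Definition 2 holds under the true law. In this sense, a misspecification that the data cannot reveal does not inflate the Bayesian FDR.

\subsection{Model diagnosis with a finite-sample guarantee}

We now construct the diagnosis. Independently of the data and of one another, draw {\em blanks} $x_i$ with laws $s_i\,d\nu_i$. For the $q$-value weights, a blank is simply a large $p$-value. Let $z^I$ be the data with $z_i$ replaced by $x_i$ for $i\in I$, and write $z^i$ for $z^{\{i\}}$. Define
\[
 N(z,\ell)=\sum_js_j(z_j)\,\nu_j\{y:L(y,z_{-j})\ge\ell\}.
\]
For distinct tests $i_1,\dots,i_J$, let $I_l=\{i_1,\dots,i_l\}$, $I_0=\emptyset$, and
\[
 r(i_1,\dots,i_J)=\max_{1\le l\le J}N\big(z^{I_l},L(z^{I_{l-1}})\big).
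\]
Thus we erase discoveries one at a time. At each step, we estimate how many null tests could restore the lost likelihood by chance.

\begin{algorithm}{\rm (Diagnosis of a Bayesian rejection path)} Fix $\epsilon\in(0,1/2)$, $\delta,\eta\in(0,1)$ and an integer $J\ge1$.
\begin{enumerate}
 \item Compute $U_0=2k\sqrt\eta/\delta+\#\{i:u_i\le\eta,\ r(i)>k\sqrt\eta\}$.
 \item Let $K(t,v)$ count the ordered $J$-tuples of distinct tests, all with local fdr's in $(\eta,t]$, for which $r>v$. Compute
 \[
  U(t)=U_0+J+\min_{v\in\{k/J,\,2k/J,\dots,\,Jk\}}\Big[(2J^2/\delta)^{1/J}v+K(t,v)^{1/J}\Big].
 \]
 \item Pass the model if $U(t)\le B(t+\epsilon)+\epsilon k$ for all $t\le1-2\epsilon$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{diag}
\mbox{}
\begin{enumerate}
 \item For every $m$, every working model and every $P\in\cP$,
 \[
  P\big(V(t)\le U(t)\mbox{ for all }t\big)\ge1-\delta.
 \]
 \item Let $\eta=(\epsilon\delta/16)^2$. There is a $J$, depending only on $\epsilon$ and $\delta$, such that $\liminf\Pi(\mbox{pass})\ge1-\delta$ for every concordant sequence with regular weights.
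\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\noindent{\bf Remark 3.} By Theorems \ref{main} and \ref{diag}, under the ZA and regular weights, Algorithm 1 verifies every model that any diagnosis can verify. The ranking being verified is the full-data posterior ranking. If the model fails, $U$ remains a valid confidence bound at any data-dependent threshold.

\subsection{A sharp threshold for arbitrary priors}

One might expect condition (c) to require weak dependence in the prior. When signals are numerous enough, it does not.

\begin{theorem}\label{thr}
\mbox{}
\begin{enumerate}
 \item Every working model satisfies
 \[
  \E\sum_{i,j}c_{ij}^2\le k\sqrt{m\bar s}+2k\,\zeta(1).
 \]
 Hence, if the strong ZA holds and $k/\sqrt{m\bar s}\to\infty$, the model is concordant and verifiable.
 \item Fix $c>0$ and $\delta\in(0,1)$, and let $k\to\infty$ with $k^2\le cm$. There are working models for $p$-values, with no signal above $1/2$, that are neither concordant nor verifiable. They have $\zeta(1)=0$ for the $q$-value weights with $\lambda=1/2$, and:
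 \begin{enumerate}
  \item[(i)] $\E\sup_t|V(t)-B(t)|\le2e^{2c}$;
  \item[(ii)] with $\Pi$-probability at least $1-\delta$, the posterior identifies all $k$ signals with certainty;
  \item[(iii)] any procedure with FDR at most $\alpha$ throughout $\cP$ makes a discovery with $\Pi$-probability at most $\delta+\alpha e^c/\delta$.
 \end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\noindent{\bf Remark 4.} In part 1, $\sqrt{m\bar s}$ bounds the null noise in the estimator $\sum_is_i$ of the number of nulls, and $\zeta(1)$ is its bias. When both are $o(k)$, the two approaches agree whatever the prior. Part 2 shows that a correct model, an exact ZA and an accurate Bayesian FDR are together insufficient for reconciliation.

\medskip
\noindent{\bf Remark 5.} Posteriors are known to decorrelate on average over a small added side channel \citep{Montanari2008,Barbier2021}. Part 1 concerns the unperturbed model, in which the null data supply the needed randomness. A related bound on the width of estimation phase transitions in Gaussian noise is due to \citet{Dytso2018}.

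\medskip
Below the threshold, a change to the prior can restore concordance.

\begin{prop}\label{drop}
Let $\Pi$ be obtained from any working model by independently turning each signal into a null, with fresh null data, with probability $q\in(0,1)$. Then
\[
 \E\sum_{i,j}c_{ij}^2\le k\sqrt{k\bar s/q}+4k\,\zeta(1)/q+k.
\]
If $\bar s$ and $\zeta(1)$ are $o(qk)$, then $\Pi$ is concordant and verifiable, however large $m$ is.
\end{prop}
\begin{proof}
See Appendix E.
\end{proof}

\section{Illustrations}

In both examples, $y_i\sim{\rm N}(\theta_i,1)$ independently given $\theta$, and $\gamma_i=\lv\{\theta_i\ne0\}$. The prior on $\theta$ has at most $k$ nonzero entries, and $k/\sqrt m\to\infty$.

\subsection{Positive effects with a structured prior}

Let $z_i=y_i$, and suppose that the nonzero effects exceed a fixed $\theta_0>0$. Take $s_i=\lv\{z_i\le-a\}/\Phi(-a)$. The likelihood ratio of a signal is at most $e^{-\theta_0a}$ on this region, so $\zeta(1)\le ke^{-\theta_0a}$. If $a\to\infty$ slowly enough, Theorem \ref{thr} applies. Every such prior is therefore concordant and verifiable. With $k=m$, this includes hidden Markov chains with arbitrary transitions, and Ising priors on any graph at any temperature.

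\subsection{Two-sided tests without the zero assumption}

Let $z_i=|y_i|$, with no restriction on the effect sizes. This covers normal mixture priors of the kind used by \citet{Stephens2017}, for which the ZA can fail. Define
\[
 \bar u_i=L(0,z_{-i})/L(z)\ \ge\ u_i.
\]
In the two-groups model, this replaces the null proportion by its largest identifiable value \citep{Genovese2004}.

\begin{prop}\label{two}
In this setting, the $\bar u_i$ are the local fdr's of a verifiable working model with the same data distribution as $\Pi$. The model $\Pi$ itself is verifiable if and only if $\E\sum_i(\bar u_i-u_i)^2=o(k)$.
\end{prop}
\begin{proof}
See Appendix F.
\end{proof}

Thus $\bar u$ marks the part of the Bayesian claim that can be confirmed against the class $\cP$, whose alternatives need not be Gaussian.

\section{Conclusion and discussion}

With independent nulls, regular weights and the ZA, comparing rejection paths under a Bayesian model decides whether its FDR claims can be verified. This gives the device of \citet{Wen2018} an exact role beyond independent priors. Concordance can also be examined by simulation from the model before any data are seen.

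Our results have three limitations. First, dependent or composite nulls are not covered. Second, errors are measured against $k$, so the results say little when only a vanishing fraction of the signals can be found. Third, we have not optimized Algorithm 1 or studied it numerically, and part 2 of Theorem \ref{diag} comes without a rate. Finally, the characterization concerns full posteriors. For plug-in empirical Bayes scores, part 1 of Theorem \ref{diag} remains valid, since its proof allows any scores and any function $L$, but we do not claim the rest.

\appendix

\section{Preliminaries}

Quantities without an argument are evaluated at $z$, and $\|\cdot\|$ is the Euclidean norm. We repeatedly use three facts: $\sum_iw_i\le k$; $R(t)\le k/(1-t)$; and $u_jL=\sum_{\gamma_j=0}L_\gamma$ does not depend on $z_j$.

Let $w^{(j)}$ and $w^{(j)}+d_j$ be the posterior means of $\gamma$ given $\gamma_j=0$ and $\gamma_j=1$, each set to zero when undefined. Then $w^{(j)}$ does not depend on $z_j$, and $w-w^{(j)}=w_jd_j$. With $D_j=\|w-w^{(j)}\|^2$,
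\begin{equation}\label{basic}
 \|w-w^{(j)}\|_1\le2kw_j,\qquad D_j\le2kw_j^2,\qquad c_{ij}=u_j(w_i-w_i^{(j)}).
\end{equation}
Put $C=\E\sum_{i,j}c_{ij}^2=\E\sum_ju_j^2D_j$ and $Q=\E\sum_ju_jD_j\le2k^2$. By Cauchy--Schwarz, $C\le Q\le k\sqrt{2C}$. Thus $C=o(k^2)$ if and only if $Q=o(k^2)$.

For $P\in\cP$ and $g\ge0$, exchanging the names of $z_I$ and $x_I$ gives
\begin{equation}\label{switch}
\begin{aligned}
 &\E_P\big[\lv\{\gamma_I=0\}\,g(\gamma,z,z^I)\big]\\
 &\quad=\E_P\Big[\lv\{\gamma_I=0\}\prod_{i\in I}s_i\int g\big(\gamma,(y_I,z_{-I}),z\big)\,\nu_I(dy_I)\Big].
\end{aligned}
\end{equation}
This identity and Lemma \ref{iso} are product-space analogues of the Mecke formula and of variance formulas for point process residuals \citep{Last2017,Baddeley2008}.

Fix $\tau<1$. By (\ref{switch}) and (\ref{basic}),
\begin{equation}\label{E1}
 \sum_j\E\big[u_j\lv\{u_j\le\tau\}\|w(z^j)-w^{(j)}\|_1\big]\le2k\sum_j\E[s_jb_j(\tau)w_j]=2k\zeta(\tau).
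\end{equation}
Let $e_j=L(z^j)/L(z)-u_j$. Since $L(z)e_j=w_j(z^j)L(z^j)\ge0$, integration against $\nu$ gives
\begin{equation}\label{E2}
 \sum_j\E[\lv\{u_j\le\tau\}e_j]=\zeta(\tau).
\end{equation}
For regular weights, inserting $w^{(j)}$ and using (\ref{switch}), (\ref{basic}) and (\ref{reg}) gives
\begin{equation}\label{E3}
\begin{aligned}
 \Delta&:=\sum_j\E\big[u_j\|w-w(z^j)\|^2\big]\\
 &\le2Q+2\sum_j\E[s_ju_jD_j]\le2(1+M)Q+o(k^2).
\end{aligned}
\end{equation}

Let $h:[0,1]\to[0,1]$ be Lipschitz and vanish on $[\tau,1]$. Define $V_h,B_h,F_h$ by replacing $\lv\{u\le t\}$ with $h(u)$. Let $F^0(t)$ and $F_h^0$ be the parts of $F(t)$ and $F_h$ that come from null tests. Then $\E|F_h-F_h^0|\le\zeta(\tau)$.

\begin{lemma}\label{iso}
$\E(V_h-F_h^0)^2\le2\bar sk/(1-\tau)+{\rm Lip}(h)^2\Delta$.
\end{lemma}
\begin{proof}
Condition on $\gamma$ and the signal data, and work in $L^2$ of the null coordinates. Let $E_i$ denote integration of $z_i$ against $\nu_i$. The operator $\nabla_ig=g-E_i(s_ig)$ has adjoint $\nabla_i^*g=g-s_iE_ig$. With $h_i=h(u_i)$, we have $V_h-F_h^0=\sum_{i:\gamma_i=0}\nabla_i^*h_i$.

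Each term has second moment at most $(1+\bar s)$ times the mean of $h_i$, and $\sum_ih_i\le k/(1-\tau)$. Operators on different coordinates commute, so for $i\ne j$,
\[
 \langle\nabla_i^*h_i,\nabla_j^*h_j\rangle=\langle\nabla_jh_i,\nabla_ih_j\rangle\le\tfrac12\|\nabla_jh_i\|_{L^2}^2+\tfrac12\|\nabla_ih_j\|_{L^2}^2.
\]
Finally, $\nabla_jh_i$ is the average of $h_i(z)-h_i(z^j)$ over $x_j$. Apply Jensen's inequality and sum.
\end{proof}

For regular weights, $\Delta=O(k^2)$. The lemma then gives $\E F^0(\tau)^2=O(k^2)$ for each $\tau<1$. By (\ref{switch}) and Cauchy--Schwarz, if $0\le g(\gamma,z)\le1$ and $\E g\to0$, then
\begin{equation}\label{E4}
 \sum_j\E\big[(1-\gamma_j)\lv\{u_j\le\tau\}g(\gamma,z^j)\big]=\E[F^0(\tau)g]=o(k).
\end{equation}

\section{Proof of Theorem \ref{main}}

\paragraph{(c) implies (a).}
By (\ref{E3}), $\Delta=o(k^2)$. Since $B_h=\E(V_h\mid z)$, Lemma \ref{iso} gives
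\begin{equation}\label{smooth}
 \E|B_h-F_h|\le\E|V_h-F_h|=o(k),
\end{equation}
uniformly over $h$ with a given $\tau$ and Lipschitz bound. Let $h_t$ fall linearly from 1 to 0 on $[t,t+a]$, where $t\le\tau$ and $a\le(1-\tau)/2$. For each $Y\in\{V,B,F\}$ we have $Y(t)\le Y_{h_t}\le Y(t+a)$. Hence
\[
 \E\int_0^\tau|Y(t)-Y_{h_t}|\,dt\le a\,\E Y(\tau+a)=a\,O(k).
\]
Letting $a\to0$ after $k\to\infty$ proves (a) and the last assertion of the theorem.

\paragraph{(a) implies (c).}
The function $\zeta$ is nonnegative and nondecreasing, and $\int_0^\tau\zeta=o(k)$ for all $\tau<1$. So the ZA holds.

Fix $\Lambda>0$ and define
\[
 g(w)=1-w/2+\Lambda^{-1}\log w,\qquad H=\max(g,0),\qquad\psi(w)=\int_0^wH.
\]
The function $g$ is concave, with $g(0+)=-\infty$ and $g(1)>0$. Therefore $H$ is Lipschitz and vanishes near zero, and $g-H$ is nondecreasing. The last property gives, for $w\in(0,1]$ and $w'\in[0,1]$,
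\begin{equation}\label{breg}
\begin{aligned}
 \psi(w)-\psi(w')&\ge H(w)(w-w')+\int_w^{w'}[g(w)-g(y)]\,dy\\
 &=H(w)(w-w')+\frac{(w-w')^2}4-\frac1\Lambda\Big(w'\log\frac{w'}w-w'+w\Big).
\end{aligned}
\end{equation}

Take $h(u)=H(1-u)$ and $G=\sum_i\psi(w_i)\in[0,k]$. Since $B_h-F_h=-\int h'(B-F)$, concordance and the ZA give $\E[(V_h-F_h^0)G]=o(k^2)$. By (\ref{switch}), this expectation equals $\sum_j\E[u_jH(w_j)\{G(z)-G(z^j)\}]$. As $\psi$ is 1-Lipschitz, (\ref{E1}) yields
\begin{equation}\label{test}
 \sum_{i,j}\E\big[u_jH(w_j)\{\psi(w_i)-\psi(w_i^{(j)})\}\big]=o(k^2).
\end{equation}
Terms with $u_j=0$ or $w_i=0$ vanish. Apply (\ref{breg}) to the others.

By (\ref{basic}), the linear terms sum to $\sum_{i,j}H(w_i)H(w_j)c_{ij}$. This is a posterior variance, so it is nonnegative. For the logarithmic terms, $w_i\ge u_jw_i^{(j)}$ and $\sum_i(w_i-w_i^{(j)})\le kw_j$ give
\[
 u_j\sum_i\Big(w_i^{(j)}\log\frac{w_i^{(j)}}{w_i}-w_i^{(j)}+w_i\Big)\le ku_j\log\frac1{u_j}+kw_j\le2kw_j.
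\]
Thus (\ref{test}) implies $\sum_j\E[H(w_j)u_jD_j]\le8k^2/\Lambda+o(k^2)$.

If $w_j\ge e^{-\Lambda/4}$, then $H(w_j)\ge1/4$. By (\ref{basic}), the remaining $j$ contribute at most $2k^2e^{-\Lambda/4}$ to $Q$. Hence $\limsup Q/k^2\le32/\Lambda+2e^{-\Lambda/4}$. Let $\Lambda\to\infty$.

\paragraph{(b) implies (c).}
The argument is in the spirit of \citet{Aumann1976}: it forces the posteriors at $z$ and $z^j$ to agree. Fix $a\in(0,1)$, let $\phi(w)=(w-a)_+$ coordinatewise, and put
\[
 X(\gamma,z)=\langle\phi(w),w-\gamma\rangle=\int_0^{1-a}[V(t)-B(t)]\,dt.
\]
Always $|X|\le k$. If $2\epsilon\le a$ and $V(t)\le B(t+\epsilon)+\epsilon k$ for $t\le1-2\epsilon$, then $X\le\epsilon k+2\epsilon k/a$. Verifiability therefore gives
\begin{equation}\label{X}
 \sup_{P\in\cP}\E_P[\lv\{z\in A\}X_+]=o(k),\qquad\E X_+=o(k).
\end{equation}

Fix $\eta\in(0,1/2)$ and let $\chi_j=\lv\{\eta\le u_j\le1-\eta\}$, so that $\sum_j\chi_j\le k/\eta$. When $\chi_j=1$,
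\[
 \langle\phi(w),w-w^{(j)}\rangle=\E(X\mid z,\gamma_j=0)\le\E(X_+\mid z)/\eta.
\]
With (\ref{X}) and (\ref{E1}), this gives
\begin{equation}\label{T1}
 \sum_j\E\big[\chi_j\langle\phi(w),w-w(z^j)\rangle\big]\le o(k^2).
\end{equation}
We claim the reverse comparison as well:
\begin{equation}\label{T2}
 \sum_j\E\big[\chi_j\langle\phi(w(z^j)),w(z^j)-w\rangle\big]=\sum_j\E[\chi_jX(\gamma,z^j)]\le o(k^2).
\end{equation}
Indeed,
\[
 X(\gamma,z^j)\le k\lv\{z^j\notin A\}+(1-\gamma_j)X_+(\gamma,z^j)+\gamma_j\lv\{z^j\in A\}X_+(\gamma,z^j).
\]
The first two terms contribute $o(k^2)$ by (\ref{E4}), using $\chi_j\le u_j\lv\{u_j\le1-\eta\}/\eta$ for the first. For the third, consider the measure $\sum_j\E[\gamma_j\lv\{(\gamma,z^j)\in\cdot\,\}]$. Its mass is at most $k$. It alters only signal data, so it is a multiple of a member of $\cP$, and (\ref{X}) applies. This proves (\ref{T2}).

Since $\|w-\phi(w)\|_\infty\le a$, any two posterior mean vectors satisfy
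\[
 \langle\phi(w)-\phi(w'),w-w'\rangle\ge\|w-w'\|^2-2ak.
\]
Add (\ref{T1}) and (\ref{T2}), and let $a\to0$ with $\eta$ fixed. We obtain $\sum_j\E[\chi_j\|w-w(z^j)\|^2]=o(k^2)$. By (\ref{E1}), $\sum_j\E[\chi_ju_jD_j]=o(k^2)$. When $\chi_j=0$ we have $u_jw_j\le\eta$, so those indices contribute at most $2\eta k^2$ to $Q$. Let $\eta\to0$.

\paragraph{(a) implies (b).}
We use Theorem \ref{diag}, whose proof relies only on the equivalence of (a) and (c). Run Algorithm 1 with $\epsilon=\delta=1/n$. Let $n\to\infty$ so slowly that its failure probability under $\Pi$ is at most $2/n$. Let $A$ consist of the data for which the probability of passing, over the blanks, is at least $1/2$. Then $\Pi(z\notin A)\le4/n$. For any fixed $\epsilon\ge1/n$, part 1 of Theorem \ref{diag} bounds the probability in Definition 2 by $2/n$. \qed

\section{Proof of Theorem \ref{diag}}

\paragraph{Part 1.}
For fixed $z$, give the pairs $(j,y)$ the measure $s_j(z_j)\nu_j(dy)$. Then $N(z,\cdot)$ is the upper tail function of $L(y,z_{-j})$ under this measure. The usual $p$-value inequality gives
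\begin{equation}\label{rank}
 \sum_js_j(z_j)\,\nu_j\big\{y:N(z,L(y,z_{-j}))\le v\big\}\le v.
\end{equation}
We claim that, for every $P\in\cP$ and $J\ge1$,
\begin{equation}\label{moment}
 \E_P\,\#\{\mbox{ordered $J$-tuples of distinct nulls with }r\le v\}\le v^J.
\end{equation}
Apply (\ref{switch}) to each tuple and drop the null indicators. Now $z^{I_l}$ becomes $z$ with its coordinates $i_{l+1},\dots,i_J$ replaced by integration variables. Only the first of the $J$ constraints involves $(i_1,y_{i_1})$. Summing and integrating over this pair gives at most $v$, by (\ref{rank}). Repeating this for $i_2,\dots,i_J$ proves (\ref{moment}).

By Markov's inequality, the following hold together with probability at least $1-\delta$. At most $2k\sqrt\eta/\delta$ nulls have $r(i)\le k\sqrt\eta$. For each of the $J^2$ grid values $v$, at most $2J^2v^J/\delta$ null tuples have $r\le v$. On this event, $V(\eta)\le U_0$ and, for all $t>\eta$ and all grid values,
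\[
 [V(t)-V(\eta)-J]_+^J\le2J^2v^J/\delta+K(t,v).
\]
Taking $J$-th roots proves part 1.

\paragraph{Part 2.}
By (c), the ZA holds, $\Delta=o(k^2)$, and (\ref{smooth}) is available. We treat moderate and small local fdr's separately.

\medskip\noindent{\em Step 1: moderate local fdr's.} Fix $t\in(\eta,1)$. Consider ordered $l$-tuples of distinct tests with $u_i(z)\in(\eta,t]$. There are $O(k^l)$ of them. Say that {\em most} have a property if the expected number of exceptions is $o(k^l)$.

We claim that for every fixed $l$, every $a>0$ and all sets $\cE$ with $\Pi(z\in\cE)\to0$, most $l$-tuples satisfy
\begin{equation}\label{ind}
 z^{I_l}\notin\cE,\qquad\|w(z^{I_l})-w\|^2\le ak,\qquad L(z^{I_l})\le(t+a)L(z^{I_{l-1}}).
\end{equation}
The last condition is omitted for $l=0$, where the claim is trivial.

Assume the claim for $l$. We may take $a<\min(\eta,1-t)$. Let $\beta(z)$ be the expected number, over the blanks, of indices $j$ with $\eta/2\le u_j\le t+a/2$ for which
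\[
 z^j\in\cE,\quad\mbox{or}\quad\|w(z^j)-w\|^2>ak/4,\quad\mbox{or}\quad e_j>a/2.
\]
By (\ref{E4}), (\ref{E3}) and (\ref{E2}), respectively, each possibility contributes $o(k)$ to $\E\beta$. So $\Pi(\beta>\kappa k)\to0$ for some $\kappa\to0$. By the induction hypothesis, $\beta(z^{I_l})\le\kappa k$ for most $l$-tuples.

The second part of (\ref{ind}) holds for every $a$, and the squared distance is at most $2k$. Its expected sum over $l$-tuples is therefore $o(k^{l+1})$. Hence most $(l+1)$-tuples satisfy $|u_j(z^{I_l})-u_j(z)|\le a/2$, where $j=i_{l+1}$. The blank $x_j$ is independent of $z$ and $x_{I_l}$. Thus most $(l+1)$-tuples avoid all three possibilities at $z^{I_l}$. With the triangle inequality, this proves (\ref{ind}) for $l+1$.

Now fix $t'\in(t,1)$, take $a\le(t'-t)/2$, and let $h$ fall linearly from 1 to 0 on $[t+a,t+2a]$. Take $\cE=\{L=0\mbox{ or }F_h>B_h+\epsilon k/8\}$, which has vanishing probability by (\ref{smooth}). If $L(y,z_{-j})\ge\ell>0$, then $u_j(y,z_{-j})\le L(z)/\ell$. So most $J$-tuples satisfy, for all $1\le l\le J$,
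\[
 N\big(z^{I_l},L(z^{I_{l-1}})\big)\le F_h(z^{I_l})\le B_h(z^{I_l})+\epsilon k/8.
\]
Only $O(k)$ tests contribute to $B_h$ at any data point. Hence $|B_h(z^{I_l})-B_h(z)|=O(\sqrt k)\,\|w(z^{I_l})-w\|$, which is at most $\epsilon k/8$ for most tuples. As $B_h(z)\le B(t')$, we conclude that
\begin{equation}\label{K}
 \E K\big(t,B(t')+\epsilon k/4\big)=o(k^J).
\end{equation}
For $t\le\eta$ this holds trivially.

\medskip\noindent{\em Step 2: small local fdr's.} Erasing a nearly certain discovery may change the whole posterior, so a different argument is needed. Call $i$ {\em strong} if $u_i\le\eta$ and $L(z^i)\le L(z)/2$. There are at most $2k$ strong tests. By (\ref{E2}), the expected number of other tests with $u_i\le\eta$ is $o(k)$.

Let $i$ be strong. For $j\ne i$, put $z'=(y,z_{-j})$ and $z''=(z')^i$. Call $(j,y)$ a {\em competitor} of $i$ if $L(z'')\ge L(z)$. Then $r(i)$ is at most $\bar s$ plus the measure of the competitors under $s_j(z_j)\nu_j(dy)$. Those with $u_j(z')\le4\eta$ have measure at most $F(4\eta)$. We show that the others have expected total measure $o(k^2)$, summed over strong $i$.

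First suppose that $u_j(z)>\eta$ and $u_i(z')>2\eta$. Then $|w_i(z')-w_i(z)|>\eta$. By (\ref{switch}), this case contributes at most $\Delta/\eta^3=o(k^2)$.

In the remaining cases, $u_j(z')>4\eta$ and $u_j(z)u_i(z')\le2\eta$. We claim that $w_i(z'')$ and $w_j(z'')$ are both at least $1/2$. For $j$, this follows from
\[
 u_j(z'')L(z'')=u_j(z^i)L(z^i)\le L(z)/2\le L(z'')/2.
\]
For $i$, suppose that $u_i(z'')>1/2$. Then $u_i(z')L(z')=u_i(z'')L(z'')>L(z)/2$. This gives the contradiction
\[
 u_j(z')=u_j(z)L(z)/L(z')\le2u_j(z)u_i(z')\le4\eta.
\]
Moreover, $L(z)\le L(z'')$ for a competitor. So the joint measure of $(z,x_i,y)$ on this set is dominated by
\begin{equation}\label{dom}
 \Pi(dz'')\,s_i(z_i'')\,\nu_i(dz_i)\,s_j(z_j)\,\nu_j(dz_j).
\end{equation}

If $u_i(z')\le2\eta$, integrate $z_i$ and $z_j$ in (\ref{dom}). This case contributes at most
\[
 \sum_{i,j}\E\big[s_ib_i(2\eta)\lv\{w_i\ge\tfrac12,w_j\ge\tfrac12\}\big]\le4k\zeta(2\eta)=o(k^2).
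\]
If instead $u_j(z)\le\eta$, fix $\rho>0$. The indices $j$ with $s_j>M$ or $b_j(\eta)>\rho$ at $z$ contribute at most
\[
 4k\sum_j\E\big[w_js_j\big(\lv\{s_j>M\}+b_j(\eta)/\rho\big)\big]=o(k^2).
\]
For the other indices, the $z_j$-integral in (\ref{dom}) is at most $M\rho$. They contribute at most $4M\rho k\sum_i\E[w_is_i]\le4M^2\rho k^2+o(k^2)$. Since $\rho$ is arbitrary, the total is $o(k^2)$.

By Markov's inequality and $\bar s=o(k)$, on the event $\{F(4\eta)\le k\sqrt\eta/2\}$ we now have
\begin{equation}\label{U0}
 U_0\le2k\sqrt\eta/\delta+o_p(k)=\epsilon k/8+o_p(k).
\end{equation}
Since $\E F(4\eta)\le8\eta k+o(k)$, this event fails with probability at most $16\sqrt\eta+o(1)\le\delta+o(1)$.

\medskip\noindent{\em Step 3: conclusion.} Choose $J\ge1+1/\epsilon$ so large that
\[
 (2J^2/\delta)^{1/J}(y+\epsilon/4+1/J)\le y+\epsilon/2\quad\mbox{for all }y\in[0,1/\epsilon].
\]
Let $t\le1-3\epsilon/2$ be a multiple of $\epsilon/2$, and put $t'=t+\epsilon/2$, so that $B(t')\le k/\epsilon$. Take the smallest grid value $v\ge B(t')+\epsilon k/4$. By (\ref{K}) and (\ref{U0}), on the event of Step 2,
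\[
 U(t)\le B(t+\epsilon/2)+5\epsilon k/8+o_p(k).
\]
There are finitely many such $t$, and $U$ and $B$ are nondecreasing. Part 2 follows. \qed

\section{Proof of Theorem \ref{thr}}

\paragraph{Part 1.}
Let $G=\|\gamma-w\|^2\in[0,2k]$ and $\Xi=\sum_j(1-\gamma_j)(1-s_j)$. Given $\gamma$, the terms of $\Xi$ are independent and centered. Hence
\[
 \E[\Xi G]=\E[\Xi(G-k)]\le k\sqrt{m\bar s}.
\]
Since $w^{(j)}$ does not depend on $z_j$, we have $\E[(1-\gamma_j)(1-s_j)\|\gamma-w^{(j)}\|^2]=0$. Since it is the posterior mean given $\gamma_j=0$,
\[
 \E\big[(1-\gamma_j)(G-\|\gamma-w^{(j)}\|^2)\mid z\big]=u_jD_j.
\]
Therefore $\E[\Xi G]=Q-\sum_j\E[s_ju_jD_j]\ge Q-2k\zeta(1)$, by (\ref{basic}). This proves the inequality. The stated asymptotic conditions imply (\ref{reg}), because $k\le m$, so Theorem \ref{main} applies.

\paragraph{Part 2.}
We use a planted subset sum. The pairwise independence of subset sums is a familiar tool in cryptography \citep{Impagliazzo1996}. Let each $\nu_i$ be uniform on $[0,1]$. Put $\mu=\delta e^{-c}$ and $\sigma=2^k\mu/\binom mk$, which is less than 1 once $m\ge2k$.

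Call a $k$-set $S$ a {\em solution} if $z_i\le1/2$ for all $i\in S$ and the fractional part of $\sum_{i\in S}2z_i$ is less than $\sigma$. This has $\nu$-probability $\mu/\binom mk$. Identifying $\gamma$ with its support, define $L_S=\lv\{S\mbox{ is a solution}\}/\mu$. Then $L=W/\mu$, where $W$ is the number of solutions, and the posterior is uniform on the solutions.

Two distinct $k$-sets each contain an element outside the other. So they are both solutions with $\nu$-probability $2^{-|S\cup S'|}\sigma^2$. For independent uniform $k$-sets and $y\ge1$, expansion in factorial moments gives
\[
 \E\,y^{|S\cap S'|}\le[1+(y-1)k/m]^k\le e^{(y-1)c}.
\]
Taking $y=2$ yields $\E_\Pi(W-1)=\E_\nu[W(W-1)]/\mu\le\mu e^c=\delta$. This proves (ii).

For (i), let $O(S)$ count the elements of a solution $S$ that lie in another solution. Since $n2^n\le4^n$, taking $y=4$ gives $\E_\Pi O(S)\le\mu e^{3c}\le e^{2c}$ for the true set $S$. All tests that lie in exactly one solution have local fdr $1-1/W$. So the number of rejected elements of any solution $S$ is within $O(S)$ of $k\lv\{1-1/W\le t\}$. Now $B(t)-V(t)$ is this number for the true set, minus its posterior mean. Thus $\sup_t|V(t)-B(t)|\le O(S)+\E[O(S)\mid z]$, which proves (i).

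On $\{W=1\}$, the data distribution of $\Pi$ equals $\nu/\mu$. A procedure with FDR at most $\alpha$ makes a discovery under the global null with probability at most $\alpha$. This proves (iii).

Finally, if $\Pi(z\in A)\to1$, then $\nu(A\cap\{W=1\})\ge\mu(1-\delta)-o(1)$. On this event, under the global null, $V(0)=k$ and $B(\epsilon)=0$. So the model is not verifiable. By Theorem \ref{main}, it is not concordant for any regular weights. \qed

\section{Proof of Proposition \ref{drop}}

Let $\gamma^+$ be the configuration before signals are removed, let $G(\gamma,z)=\|\gamma-w(z)\|^2$, and put
\[
 \Xi=\sum_j\gamma_j^+\Big[\frac{1-q}q(1-\gamma_j)s_j-\gamma_j\Big].
\]
Given $\gamma^+$, the terms are independent and centered, with variances at most $\bar s/q$. So $\E[\Xi G]\le k\sqrt{k\bar s/q}$.

Write $\gamma^{-j}$ for $\gamma$ with its $j$-th entry set to zero. For $g\ge0$, the construction gives
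\[
 \E[\gamma_j\,g(\gamma^{-j},z^j)]=\frac{1-q}q\,\E[\gamma_j^+(1-\gamma_j)s_j\,g(\gamma,z)].
\]
Taking $g=G$, and then $g=\|w-w^{(j)}\|_1$, we obtain
\[
 \E[\Xi G]=\sum_j\E\big[\gamma_j\{G(\gamma^{-j},z^j)-G(\gamma,z)\}\big]
\]
and $\sum_j\E[\gamma_j\|w(z^j)-w^{(j)}\|_1]\le2k\zeta(1)/q$. Also,
\[
\begin{aligned}
 &G(\gamma^{-j},z^j)\ge\|\gamma-w^{(j)}\|^2-1-2\|w(z^j)-w^{(j)}\|_1,\\
 &\E\big[\gamma_j(\|\gamma-w^{(j)}\|^2-G)\mid z\big]=w_j(1-u_j^2)\|d_j\|^2\ge D_j.
\end{aligned}
\]
Hence $\E[\Xi G]\ge Q-k-4k\zeta(1)/q$. This proves the inequality, and the last assertion follows from Theorem \ref{main}. \qed

\section{Proof of Proposition \ref{two}}

Given $\theta_i$, the likelihood ratio of $z_i$ is $e^{-\theta_i^2/2}\cosh(\theta_iz_i)$. Define $\bar\Pi$ by averaging over the prior:
\[
 \bar L_\gamma(z)=\E_\theta\Big[e^{-\|\theta\|^2/2}\prod_{i:\gamma_i=1}\{\cosh(\theta_iz_i)-1\}\Big].
\]
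These functions sum to $L$ and vanish when $\sum_i\gamma_i>k$. Their local fdr's are the $\bar u_i$.

Take $s_i=\lv\{z_i\le a\}/\nu_i[0,a]$ with $a\le1$. Since $\cosh(\theta a)-1\le a^2(\cosh\theta-1)\le a^2e^{\theta^2/2}$, the model $\bar\Pi$ has $\zeta(1)\le ka^2$. Also $\bar s=O(1/a)$. Letting $a\to0$ slowly, Theorem \ref{thr} shows that $\bar\Pi$ is verifiable.

Suppose that $\Pi$ is verifiable. The derivation of (\ref{X}) used nothing else, and $\bar\Pi\in\cP$ has the same data distribution as $\Pi$. With $\bar w=1-\bar u$, we get
\[
 \E\langle\phi(w),w-\bar w\rangle=\E_{\bar\Pi}X\le o(k)
\]
for $\phi(w)=(w-a)_+$ and every fixed $a\in(0,1)$. As $0\le\bar w\le w$, we have $\|w-\bar w\|^2\le\langle\phi(w),w-\bar w\rangle+ak$. Thus $\E\|\bar u-u\|^2=o(k)$.

Conversely, suppose that $\E\|\bar u-u\|^2=o(k)$. Intersect the set that verifies $\bar\Pi$ with $\{\|\bar u-u\|^2\le\kappa k\}$, where $\kappa\to0$ slowly. Let $\bar V$ and $\bar B$ be the paths based on $\bar u$. On the intersection, for $t\le1-2\epsilon$,
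\[
 V(t)\le\bar V(t+\epsilon/2)+4\kappa k/\epsilon^2,\qquad\bar B(t+\epsilon)\le B(t+\epsilon)+k\sqrt{\kappa/\epsilon}.
\]
Definition 2 for $\bar\Pi$, applied with $\epsilon/2$, now shows that $\Pi$ is verifiable. \qed

\end{document}
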